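# A Short Proof of the Regret Bound for Quantum Non-Linear Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the maximization of a black-box function through quantum sampling oracles, when the function belongs to a smooth class with $d_w$ parameters. Siam, Guan, and Liu stated that, after an initialization of length $\tilde O(\sqrt T)$, their Q-NLB-UCB algorithm has regret $O(d_w^2\log^{3/2}(T)\log(d_w\log T))$ in any input dimension. We give an elementary proof whose only quantum ingredient is scalar mean estimation. The regression oracle used for initialization is constructed explicitly and analyzed by a union bound. One completion of the square then controls both the confidence region and the linearization error. The same proof permits a smaller confidence radius, which improves $d_w^2$ to $d_w^{3/2}$.

## 1 Introduction

In non-linear bandit optimization, a learner searches for the maximizer of an unknown function and pays for each suboptimal trial. Hyperparameter tuning is a typical example: evaluations are noisy and expensive, and the input may have many coordinates. Classical feedback forces worst-case regret of order at least $\sqrt T$ over $T$ rounds. Quantum feedback allows polylogarithmic regret for linear rewards (Wan et al. 2023) and for some kernel classes (Dai et al. 2023; Hikima et al. 2024), but these bounds grow with the input dimension.

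Siam, Guan, and Liu (2025) proposed Q-NLB-UCB to remove this dependence. It first locates the true parameter to accuracy $O(1/\sqrt T)$ and then explores optimistically around that estimate. Their argument for the first step combines Craig–Bernstein moment estimates, local self-concordance, quantum fast-forwarding (Apers and Sarlette 2019), and non-destructive amplitude estimation (Rall and Fuller 2023). For the second step, they split the least-squares error into three terms and the Hessian contribution to the regret into six.

How much of this machinery does the theorem require? We show that none of these steps is needed.

**Contributions.**

(1) We prove the main theorem of Siam, Guan, and Liu (2025), with their selection rule and confidence radius. The proof includes the regression oracle and uses none of their lemmas. All of it is in Appendix A.

(2) The proof needs neither self-concordance nor a lower threshold on the horizon. With a smaller radius, it also saves a factor $\sqrt{d_w}$.

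(3) As in the original proof, regret is summed over the $T$ rounds after initialization. Appendix B, which is independent of the main proof, shows that the bound is false for every algorithm if initialization is also charged.

**Technical Novelties.**

(1) We apply the quantum speed-up to the *labels* of the regression problem, leaving the solver classical. The growth condition implies that a random action exposes a wrong parameter with a probability independent of the target accuracy. Logarithmically many actions therefore suffice. Each can be labeled to accuracy $1/T_0$ with $\tilde O(T_0)$ queries.

(2) We bound the least-squares *objective at the true parameter* and never solve for its minimizer. This one bound puts the true parameter in the confidence region. It also confines the region to a neighborhood on which the model is linear up to error $\tilde O(1/T)$.

## 2 Related Work

**Classical Optimization.** The assumptions and the two-phase design come from Liu and Wang (2023), who extend linear UCB (Abbasi-Yadkori, Pál, and Szepesvári 2011). Our instantaneous regret inequality has the same form as theirs. Describing an ellipsoid through a least-squares objective is classical in set-membership estimation (Bertsekas and Rhodes 1971), and comparing least-squares objectives is standard in bandits (Russo and Van Roy 2013). Our oracle analysis combines the Occam union bound (Blumer et al. 1987) with an elementary small-ball estimate, in the spirit of Mendelson (2015).

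**Quantum Optimization.** The closest work is Siam, Guan, and Liu (2025), and we know of no other proof of their theorem. Stages, weighted regression, and the determinant-doubling argument that we reproduce are due to Wan et al. (2023). The bound on the sum of weights also appears in Dai et al. (2023). For linear rewards, the dependence $d^{3/2}$ was stated by Dai et al. (2023). It follows from the analysis of Hikima et al. (2024), as shown by Liu, Li, and Lui (2026a), and is optimal when all queries are charged (Liu, Li, and Lui 2026b). These analyses involve neither a non-linear regression step nor a linearization error.

## 3 Preliminaries

### 3.1 Problem Statement

Let $f_0$ be an unknown function on $\mathcal X\subseteq\mathbb R^{d_x}$, with maximizer $x^*$. After initialization, the learner plays one action in each of $T$ rounds. The cumulative regret $R_T$ is the sum of $f_0(x^*)-f_0(x)$ over the actions $x$ played in those rounds.

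The learner knows a model $f_x(w)$ with parameter set $\mathcal W\subseteq\mathbb R^d$, where we abbreviate $d=d_w$. Derivatives are taken in $w$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A^2=v^\top Av$. As in the original algorithm, the maxima used to choose actions are assumed to be attained. Throughout, $T\ge3$ and $\delta\in(0,1/2]$.

### 3.2 Quantum Computation

Each action $x$ has a finitely supported reward $Y_x\in[0,1]$ with mean $f_0(x)$. Playing $x$ allows one query to the unitary
$$
\mathcal O_x:\ |0\rangle\mapsto\sum_y\sqrt{\Pr[Y_x=y]}\;|y\rangle|\psi_y\rangle
$$
or to its inverse, where the states $|\psi_y\rangle$ are arbitrary. We import a single result.

**Lemma 1** (Quantum mean estimation; Montanaro 2015, Theorem 2.3 with median amplification). *There is an absolute constant $C_1>1$ such that, for $\epsilon>0$ and $\delta'\in(0,1/2]$, an algorithm $\mathsf{QME}(\mathcal O_x,\epsilon,\delta')$ makes at most $(C_1/\epsilon)\log(1/\delta')$ queries and returns a number $y$ with $\Pr[|y-f_0(x)|>\epsilon]\le\delta'$.*

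### 3.3 Assumptions

**Assumption 1** (Realizability). $\mathcal W\subseteq[0,1]^d$, and some $w^*\in\mathcal W$ satisfies $f_0(x)=f_x(w^*)$ for all $x$.

**Assumption 2** (Smoothness). Each $f_x$ is twice differentiable on a convex set $\mathcal D\supseteq\mathcal W$, on which $\|\nabla f_x\|\le C_g$ and $\|\nabla^2f_x\|_{\rm op}\le C_h$.

Siam, Guan, and Liu write these bounds for $w\in\mathcal W$, and then apply Taylor's theorem along segments joining points of $\mathcal W$ and of the confidence ellipsoids. The set $\mathcal D$ names the domain this requires. If $\mathcal D$ contains the ellipsoids, for instance if $\mathcal D=\mathbb R^d$, the algorithm below searches the same regions as theirs. If $\mathcal W$ is convex, one may also take $\mathcal D=\mathcal W$ and assume nothing outside it.

**Assumption 3** (Growth). Let $\mathcal U$ be the uniform distribution on $\mathcal X$. There are $\mu,\tau>0$ and $\gamma\in(0,2)$ such that every $w\in\mathcal W$ satisfies
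$$
L(w):=\mathbb E_{x\sim\mathcal U}\big(f_x(w)-f_x(w^*)\big)^2\ \ge\ \min\Big\{\frac\mu2\|w-w^*\|^2,\ \frac\tau2\|w-w^*\|^\gamma\Big\}.
$$

The original theorem also assumes $|f_x(w)|\le C_f$, $\mu<d$, and local self-concordance of $L$. We do not use these conditions.

## 4 Q-NLB-UCB Algorithm

Fix a constant $C_0>0$ and set
$$
T_0=\sqrt T,\qquad \lambda=T,\qquad m=1+\Big\lfloor d\log_2\Big(1+\frac{C_g^2T}{d}\Big)\Big\rfloor,\qquad K=C_1\log\frac{2m}{\delta}>1.
$$
Step 1 aims to find $\hat w_0\in\mathcal W$ with
$$
\|\hat w_0-w^*\|\le\rho:=\min\{C_0,K\}/T_0.\tag{1}
$$
The model is then linearized at $\hat w_0$:
$$
\ell_x(w)=f_x(\hat w_0)+\nabla f_x(\hat w_0)^\top(w-\hat w_0).
$$

Stage $i$ plays an action $x_i$ and produces an estimate $y_i$ of $f_0(x_i)$ with target accuracy $\epsilon_i$. Write $g_i=\nabla f_{x_i}(\hat w_0)$. The regression objective and covariance matrix of stage $s$ are
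$$
J_s(w)=\lambda\|w-\hat w_0\|^2+\sum_{i=1}^{s-1}\frac{(\ell_{x_i}(w)-y_i)^2}{\epsilon_i^2},\qquad
\Sigma_s=\lambda I+\sum_{i=1}^{s-1}\frac{g_ig_i^\top}{\epsilon_i^2}.\tag{2}
$$
They define the estimate and the confidence region
$$
\hat w_s=\arg\min_{w\in\mathbb R^d}J_s(w),\qquad
\mathrm{Ball}_s=\{w\in\mathcal D:\|w-\hat w_s\|_{\Sigma_s}^2\le\beta_s\}.\tag{3}
$$
We allow any non-decreasing radii with
$$
\beta_s\ge2s+C_0^2+\tfrac12C_h^2C_0^2.\tag{4}
$$
This includes the choice of Siam, Guan, and Liu, which for $T_0=\sqrt T$ and $\lambda=T$ is
$$
\beta_s=3ds+3C_0^2+\tfrac34C_h^2C_0^2s.\tag{5}
$$

> **Algorithm 1: Q-NLB-UCB** (Siam, Guan, and Liu 2025)
>
> 1. Set $\hat w_0\leftarrow\mathsf{QNLRO}(\rho,\delta)$.
> 2. For $s=1,2,\dots$, until $T$ rounds have been played:
>    - Form $\Sigma_s$ and $\mathrm{Ball}_s$ by (2) and (3).
>    - Choose $x_s\in\arg\max_{x\in\mathcal X}\max_{w\in\mathrm{Ball}_s}f_x(w)$, and set $\epsilon_s=\|g_s\|_{\Sigma_s^{-1}}$.
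>    - Play $x_s$ for $\lceil K/\epsilon_s\rceil$ rounds to obtain $y_s=\mathsf{QME}(\mathcal O_{x_s},\epsilon_s,\delta/(2m))$.

If a stage does not fit in the horizon, which includes the case $\epsilon_s=0$, its action is played for all remaining rounds. Every other stage is called *completed*. If $\mathrm{Ball}_s$ is empty, $x_s$ is arbitrary.

Apart from rounding and constant factors in $m$ and $\delta$, Step 2 is the original procedure. For Step 1, the original work argues that a suitable regression oracle exists without specifying its solver. We use the following one, with parameters
$$
\kappa^2=\tfrac12\min\{\mu,\tau/d\},\qquad \eta=\frac{\kappa\rho}{5},\qquad q=\Big\lceil\frac{C_g\sqrt d}{\eta}\Big\rceil,\qquad n=\Big\lceil\frac{2C_g^2}{\kappa^2}\log\frac{4q^d}{\delta}\Big\rceil.
$$

> **Algorithm 2: Quantum non-linear regression oracle** $\mathsf{QNLRO}(\rho,\delta)$
>
> 1. Divide $[0,1]^d$ into $q^d$ equal cubes. Form $\mathcal N$ by taking one point of $\mathcal W$ from each cube that meets $\mathcal W$.
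> 2. Draw $z_1,\dots,z_n\sim\mathcal U$ independently, and compute $v_j=\mathsf{QME}(\mathcal O_{z_j},\eta,\delta/(4n))$.
> 3. Return a point $w\in\mathcal N$ minimizing the residual $\max_j|f_{z_j}(w)-v_j|$.

## 5 Theoretical Analysis

We treat the oracle first, then the regret, and finally the confidence region on which the regret bound rests. Full proofs are in Appendix A.

### 5.1 Quantum Non-Linear Regression Oracle

**Theorem 2** (Regression oracle). *Under Assumptions 1–3, for any $\rho>0$, Algorithm 2 makes at most $\frac{5C_1n}{\kappa\rho}\log\frac{4n}{\delta}$ queries. With probability at least $1-\delta/2$, its output satisfies $\|\hat w_0-w^*\|\le\rho$.*

**Remark.** For $\rho$ as in (1), the number of queries is $dC_g^2\kappa^{-3}T_0$ up to logarithms and a constant depending on $C_0$. This is $\tilde O(T_0)$ for a fixed model, and some dependence on the model is unavoidable (Appendix B). The original statement instead counts iterations, each containing a multivariate mean estimation of unspecified query cost. Our guarantee concerns queries only. Like the choice of $x_s$, the search over $\mathcal N$ need not be computationally efficient.

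### 5.2 Regret Analysis

**Theorem 3** (Cumulative regret of Q-NLB-UCB). *Under Assumptions 1–3, run Algorithm 1 with $T_0=\sqrt T$, $\lambda=T$, and non-decreasing radii satisfying (4). Step 1 makes $\tilde O(T_0)$ queries, and with probability at least $1-\delta$,*
$$
R_T\le2m(K+C_g)\sqrt{\beta_m}+2C_h\beta_m.\tag{6}
$$
*In particular, the original radii (5) give*
$$
R_T=O\Big(d_w^2\log^{3/2}(T)\,\log\frac{d_w\log T}{\delta}\Big).
$$
*Equality in (4) gives the same bound with $d_w^{3/2}$ in place of $d_w^2$. The constants in these regret bounds depend only on $C_0$, $C_g$, and $C_h$.*

**Remark.** For fixed $\delta$, the bound with $d_w^2$ is the main theorem of Siam, Guan, and Liu (2025). The regret analysis uses nothing about the oracle except (1). Once $T$ is large enough that $K\ge C_0$, this is exactly their requirement $\|\hat w_0-w^*\|\le C_0/T_0$, so any oracle meeting it may be substituted.

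**Proof Sketch.** Lemma 5 below and optimism bound the regret of one round in stage $s$ by $2\sqrt{\beta_s}\,\epsilon_s+2C_h\beta_s/T$. The stage lasts about $K/\epsilon_s$ rounds, which cancels the factor $\epsilon_s$ in the first term. The second term is summed over $T$ rounds. It remains to count the stages.

**Lemma 4** (Number of stages). *Every run of Algorithm 1 has at most $m$ stages.*

### 5.3 Confidence Analysis

Let $\mathcal E$ be the event that (1) holds and that $|y_i-f_0(x_i)|\le\epsilon_i$ in every completed stage.

**Lemma 5** (Confidence and linearization). *Suppose Assumptions 1–2 and (4) hold. On $\mathcal E$, in every stage $s$:*

*(a) $w^*\in\mathrm{Ball}_s$;*

*(b) $|f_x(w)-\ell_x(w)|\le C_h\beta_s/T$ for all $x\in\mathcal X$ and $w\in\mathrm{Ball}_s$.*

Both parts follow from the single inequality $J_s(w^*)\le\beta_s$.

## 6 Conclusion

The regret bound of Q-NLB-UCB follows from quantum mean estimation and three elementary arguments: a union bound over a net, a completion of the square, and determinant doubling. They also yield an explicit regression oracle and a better dependence on the number of parameters.

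## Appendix A: Full Proofs

### A.1 Quantum Non-Linear Regression Oracle

**Proof of Theorem 2.** The query count follows from Lemma 1.

For $w\in\mathcal W$, put $r=\|w-w^*\|$ and $\Delta_w(x)=|f_x(w)-f_x(w^*)|$. Since $r\le\sqrt d$, we have $r^\gamma\ge r^2/d$. Assumptions 2 and 3 therefore give
$$
\Delta_w(x)\le C_gr\quad\text{for all }x,\qquad \mathbb E_{x\sim\mathcal U}\,\Delta_w(x)^2\ge\kappa^2r^2.
$$
Call $w$ *far* if $r>\rho$. For a far $w$, the probability $p=\Pr_{x\sim\mathcal U}[\Delta_w(x)>3\eta]$ satisfies
$$
\kappa^2r^2\le9\eta^2+pC_g^2r^2\le\tfrac12\kappa^2r^2+pC_g^2r^2,
$$
so $p\ge\kappa^2/(2C_g^2)$. Hence, except with probability $q^de^{-n\kappa^2/(2C_g^2)}\le\delta/4$, each far point $w\in\mathcal N$ has $\Delta_w(z_j)>3\eta$ for some $j$. Except with a further probability $\delta/4$, every label satisfies $|v_j-f_0(z_j)|\le\eta$.

When both events hold, every far point of $\mathcal N$ has residual greater than $2\eta$. The point of $\mathcal N$ chosen from the cube of $w^*$ has $\Delta_w\le C_g\sqrt d/q\le\eta$, so its residual is at most $2\eta$. The minimizer is therefore not far. ∎

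### A.2 Regret Analysis

If stages $1,\dots,k$ are completed, then $\sum_{i\le k}K/\epsilon_i\le T$. Squaring gives
$$
\sum_{i\le k}\epsilon_i^{-2}\le T^2/K^2\le T^2.\tag{7}
$$

**Proof of Lemma 4.** Suppose $k$ stages are completed. Each multiplies the determinant of the covariance matrix by $1+\epsilon_i^{-2}\|g_i\|^2_{\Sigma_i^{-1}}=2$. The AM–GM inequality for the eigenvalues and (7) give
$$
2^{k/d}\,T=(\det\Sigma_{k+1})^{1/d}\le\frac{\operatorname{tr}\Sigma_{k+1}}{d}\le T+\frac{C_g^2T^2}{d}.
$$
Thus $k\le m-1$, and at most one further stage is started. ∎

**Proof of Theorem 3.** Theorem 2 gives the cost of Step 1 and shows that (1) fails with probability at most $\delta/2$. By Lemma 4, Step 2 calls $\mathsf{QME}$ at most $m$ times. Conditionally on the past, each call fails with probability at most $\delta/(2m)$. Hence $\Pr[\mathcal E]\ge1-\delta$.

Work on $\mathcal E$, and let $\tilde w$ maximize $f_{x_s}$ over $\mathrm{Ball}_s$. Then
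$$
\begin{aligned}
f_0(x^*)-f_0(x_s)&\le f_{x_s}(\tilde w)-f_{x_s}(w^*)&&\text{by Lemma 5(a) and the choice of }x_s,\\
&\le g_s^\top(\tilde w-w^*)+2C_h\beta_s/T&&\text{by Lemma 5(b)},\\
&\le2\sqrt{\beta_s}\,\epsilon_s+2C_h\beta_s/T.
\end{aligned}
$$
The last line is Cauchy–Schwarz, using $\|\tilde w-w^*\|_{\Sigma_s}\le2\sqrt{\beta_s}$.

Let stage $s$ last $n_s$ rounds. Then $\sum_sn_s=T$ and $n_s\epsilon_s\le K+\epsilon_s\le K+C_g$, including for an unfinished last stage. Multiplying the display by $n_s$ and summing over at most $m$ stages proves (6).

Finally, $m=O(d\log T)$. The radii (5) have $\beta_m=O(dm)$, while equality in (4) gives $\beta_m=O(m)$. Substituting these into (6) gives the two rates. ∎

### A.3 Confidence Analysis

**Proof of Lemma 5.** By Taylor's theorem,
$$
|f_x(w)-\ell_x(w)|\le\tfrac12C_h\|w-\hat w_0\|^2\qquad(x\in\mathcal X,\ w\in\mathcal D).\tag{8}
$$
On $\mathcal E$, this gives $|\ell_{x_i}(w^*)-y_i|\le\epsilon_i+\frac12C_h\rho^2$ for $i<s$. Using $(a+b)^2\le2a^2+2b^2$ and (7), we get
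$$
J_s(w^*)\le T\rho^2+2(s-1)+\frac{C_h^2\rho^4T^2}{2K^2}\le\beta_s.
$$
The last step uses (4) and $T\rho^2=\min\{C_0^2,K^2\}$.

The function $J_s$ is a non-negative quadratic with Hessian $2\Sigma_s$ and minimizer $\hat w_s$. Therefore
$$
J_s(w)=J_s(\hat w_s)+\|w-\hat w_s\|_{\Sigma_s}^2.
$$
Taking $w=w^*$ gives $\|w^*-\hat w_s\|_{\Sigma_s}^2\le J_s(w^*)\le\beta_s$, which is (a). For $w\in\mathrm{Ball}_s$, the same identity gives
$$
T\|w-\hat w_0\|^2\le J_s(w)\le J_s(w^*)+\beta_s\le2\beta_s.
$$
Together with (8), this is (b). ∎

## Appendix B: Discussion on Initialization

This appendix is not used above. It shows that no bound of the form in Theorem 3 can include the initialization queries. We use the query model of Section 3, in which actions are chosen classically and the learner may keep quantum memory.

The construction combines bump functions (Kleinberg 2004) with actions that are informative but costly (Hao, Lattimore, and Wang 2020). Its analysis is the hybrid argument of Bennett et al. (1997).

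**Proposition 6.** *For every sufficiently large fifth power $T$, there is a model with $d_x=d_w=1$ that satisfies all assumptions of Siam, Guan, and Liu (2025) with absolute constants and has the following property. For every learner there is a $w^*$ such that, with probability at least $1/2$, its first $T$ plays, initialization included, incur regret at least $T^{1/5}/32$.*

*Proof.* Put $k=2T^{1/5}$, $h=k^{-2}$, and $\phi(t)=\max\{1-t^2,0\}^3$. Let $\mathcal W=\mathcal D=[0,1]$ and $\mathcal X=\{\pm1,\dots,\pm k\}$. Define
$$
f_x(w)=\tfrac14+\tfrac w8\quad(x<0),\qquad f_x(w)=\tfrac12+h^2\phi(w/h-x)\quad(x>0).
$$
These functions and their first two derivatives are bounded by absolute constants. The negative actions give $L(w)\ge(w-w^*)^2/128$, so Assumption 3 holds with $\mu=\tau=1/64$ and $\gamma=1$. Moreover, $L''=1/64+O(h^2)$ uniformly. For large $k$ we thus have $L''(w^*)/4\le L''(w)\le4L''(w^*)$, which is the self-concordance condition of Liu and Wang (2023) with $c=1/2$.

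Implement a Bernoulli reward of mean $p$ by the one-qubit rotation $U_p$ through the angle $\arcsin\sqrt p$. For $p,p'\in[1/4,3/4]$ we have $\|U_p-U_{p'}\|_{\rm op}\le2|p-p'|$, and the same holds for the inverses.

Let instance $j\in\{0,\dots,k\}$ have $w^*=jh$. Compare instance $j\ge1$ with instance $0$. Action $j$ gains $k^{-4}$ in mean, each negative action gains at most $1/(8k)$, and nothing else changes.

Stop the learner just before its number of negative plays would exceed $k/8$. Let $P_j$ be the law of the stopped learner's actions in instance $j$, and let $N_j$ count its plays of action $j$. Choose $j\ge1$ with $\mathbb E_0N_j\le T/k=k^4/32$.

Now replace the oracles of instance $0$ by those of instance $j$, one round at a time, starting from the last. Conditionally on the action $x$ of that round, a replacement changes the state by at most $\|\mathcal O_x^j-\mathcal O_x^0\|_{\rm op}$ in trace distance. Later operations cannot increase this distance, and $x$ has its law under $P_0$. Summing over rounds gives
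$$
\mathrm{TV}(P_j,P_0)\le\frac k8\cdot\frac{2}{8k}+\frac{2}{k^4}\,\mathbb E_0N_j\le\frac3{32}.
$$
By Markov's inequality under $P_0$, it follows that $P_j[N_j>T/2]\le2/k+3/32<1/2$.

In instance $j$, negative actions have gap at least $1/8$, and every action other than $j$ has gap at least $k^{-4}$. Suppose the original learner's regret is below $k/64=T^{1/5}/32$. Then it is never stopped, and it makes fewer than $k^5/64=T/2$ plays other than $j$. This forces $N_j>T/2$, which has probability below $1/2$. ∎

The same comparison shows that the cost of Step 1 must depend on the model. Take $f_x(w)=1/2+\alpha w$ with $0<\alpha\le1/4$, and let $\rho\le1/3$. The oracles for $w^*=0$ and $w^*=3\rho$ differ by at most $6\alpha\rho$ in operator norm. Locating $w^*$ to accuracy $\rho$ with probability at least $3/4$ therefore requires $\Omega(1/(\alpha\rho))$ queries.
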